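# Constrained nonstationary Markov decision processes represent all compact second-order cone sets but not all spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discounted Markov decision process (MDP) with nonstationary data and finitely many states, actions and side constraints is a countably infinite linear program whose extreme points resemble those of a polytope. We show that these programs nevertheless represent nonlinear convex optimization exactly. For every discount factor, every compact second-order cone representable set is the set of cost vectors of the feasible policies of such an MDP. Two constraints suffice to make the optimal value a parabola as one budget varies over an interval and the other is held fixed, and one constraint does not. If the finite action sets may grow with time, every strongly convex function with Lipschitz gradient on a cube is an optimal value function. In contrast, with fixed finite state and action sets, no finite number of constraints represents the $3\times3$ positive semidefinite matrices of trace one.

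## 1 Introduction

A constrained MDP minimizes one expected cost subject to budgets on several others. Such models are used in communication networks and maintenance planning, where the trade-off between the criteria often matters as much as any single optimal policy [1]. If the model is finite and stationary, or has a finite horizon, the attainable cost vectors form a polytope, and the trade-off can be traced by moving along edges [11].

With nonstationary data and an infinite horizon, the problem becomes a *countably infinite linear program* (CILP). Lee, Epelman, Romeijn and Smith [9] showed that much of the finite theory survives. Complementary slackness characterizes optimality, an extreme point with $K$ constraints is $K$-randomized, and extremality can be tested in a finite-dimensional polyhedron. Their aim was to prepare a simplex method. Such methods have been developed for unconstrained MDPs [8, 10] and, under further hypotheses, for more general infinite linear programs [7, 14]. The geometry of attainable cost vectors was used in [6] to bound randomization, and extreme feasible flows in Borel models are studied in [17].

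In this paper we ask which convex sets the programs of [9] can represent. Two answers are easy if one leaves their model. With an unbounded state space, the state can record successively finer approximations to a point on a curved surface. With infinitely many side constraints, one can continue indefinitely the folding constructions of Ben-Tal and Nemirovski [3] or Yarotsky [16]. In the model of [9], however, the state has a fixed finite range and finitely many constraints must serve all periods.

We prove that this model still represents every compact second-order cone representable set (Theorem 2.2(a)). Examples are ellipsoids, bounded sets defined by convex quadratic inequalities, and $\ell_p$ balls with rational $p$ [2]. The main step is an MDP with two constraints, satisfying Slater's condition, whose optimal value is a parabola along a segment of budgets (Theorem 4.1). No two points of that segment share an optimal support. Thus no countable sequence of bases can trace the trade-off curve, although a simplex method may still converge for each fixed budget. With growing finite action sets, the parabola can be replaced by any strongly convex function with Lipschitz gradient on a cube (Theorem 3.2).

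We also prove two limits for fixed finite state and action sets. One constraint never gives a strictly convex value function (Proposition 6.1), and the $3\times3$ semidefinite matrices of trace one cannot be represented (Theorem 2.2(b)). The two parts of Theorem 2.2 together imply Fawzi's theorem [5] that the $3\times3$ semidefinite cone has no second-order cone representation. We do not characterize all representable sets, and the constants in our constructions are large.

Several ingredients come from elsewhere. Computing a square by repeated folding is the idea of [3, 16], and our Lagrange multiplier is a coordinate of a curve of Peano type [12]. The negative result combines facial reduction [4], the rectangle covering method of [15], and the classical $L^2$ smoothing of the Radon transform. To our knowledge, the new ingredient is a way to make one budget constraint enforce infinitely many consistency conditions exactly.

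## 2 Problem Formulation

Fix $0<\alpha<1$. A *model* consists of finite state and action sets of sizes $S$ and $A$, an initial distribution $\beta$, and transition probabilities $p_n(s'|s,a)$ for $n\in\mathbb N$. The state-action probabilities of policies form the compact convex set $\mathcal X$ of *flows* $x\ge0$ satisfying

$$\sum_a x_1(s,a)=\beta(s),\qquad \sum_a x_{n+1}(s',a)=\sum_{s,a}p_n(s'|s,a)x_n(s,a);$$

see [1, 9]. An action can be forbidden by making it a copy of a permitted one. A *criterion* is a function

$$G(x)=\sum_{n,s,a}\alpha^{n-1}g_n(s,a)x_n(s,a)$$

with $g$ bounded. We call $\alpha^{n-1}g_n(s,a)$ a *discounted cost*. Adding a constant to $g$ adds a constant to $G$, so allowing negative costs does not enlarge the model of [9]. Criteria $D^1,\dots,D^K$ and budgets $V_1,\dots,V_K$ define the feasible region

$$\mathcal P=\{x\in\mathcal X\mid D^i(x)\le V_i,\ i=1,\dots,K\}.$$

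For any criterion $G$, Bellman's equations give *reduced costs* $r$ such that, on $\mathcal X$,

$$G(x)=\min_{\mathcal X}G+\sum_{n,s,a}r_n(s,a)x_n(s,a),\qquad 0\le r_n(s,a)\le \frac{2\alpha^{n-1}\|g\|_\infty}{1-\alpha}. \tag{1}$$

**Definition 2.1** *A* performance set *is a set $L(\mathcal P)\subset\mathbb R^d$, where $\mathcal P$ is the feasible region of a model with finitely many constraints and $L$ is a vector of $d$ criteria.*

Let $\mathcal L=\{y\in\mathbb R^3\mid y_0\ge (y_1^2+y_2^2)^{1/2}\}$. A set is *second-order cone representable* if it has the form

$$Q=\{z\mid (z,y)\in\Pi\text{ for some }y\in\mathcal K\}, \tag{2}$$

where $\Pi$ is a polyhedron and $\mathcal K$ is a finite product of copies of $\mathcal L$. Second-order cones of higher dimension reduce to this form [3].

**Theorem 2.2** *For every $\alpha\in(0,1)$:*

*(a) every compact second-order cone representable set is a performance set;*

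*(b) the set of real symmetric positive semidefinite $3\times3$ matrices of trace one is not a performance set.*

Part (a) is proved in Section 5 and part (b) in Section 6.

## 3 Using a Budget as Memory

In our constructions the controller specifies a point by successively finer approximations. The state cannot store the current approximation, so the controller must declare it again at each stage. The state checks a few residues of the declaration, and the multiplier of a side constraint makes any remaining lie unprofitable. This multiplier magnifies small distances, which allows heavily discounted costs to detect them.

### 3.1 A folded curve

Fix an odd integer $q\ge3$ and an even integer $m\ge2$. For $k\ge0$ let

$$q_k=q^{2^k},\quad \sigma_0=1,\quad \sigma_{k+1}=\sigma_k/q_k,\quad \Delta_k=\sigma_k^2,\quad R_k=\Delta_k/q_k .$$

Let $\varepsilon_0=0$ and $\varepsilon_k=1/q_{k-1}$ for $k\ge1$. For $k\geq1$ we have $\Delta_k=\varepsilon_kR_{k-1}$ and $\sigma_k\sigma_{k-1}=R_{k-1}$. Also $\sum_{j\ge k}R_j^2\le2R_k^2$ for all $k$.

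A *label* of level $k\ge1$ is a tuple

$$\xi=(U,Y,y,\omega)\in R_{k-1}\mathbb Z\times\sigma_{k-1}\mathbb Z\times\sigma_k\mathbb Z\times\{\pm1\}.$$

The only label of level $0$ is $\xi_0=(0,0,0,1)$. The *position* of a label is

$$u=U+\omega\sigma_k(y-Y)\in\Delta_k\mathbb Z.$$

A *move* from $\xi$ is a triple $(\omega',v,w)$ with

$$\omega'\in\{\pm1\},\qquad v\in\omega R_k\{0,2,\dots,q_k-1\},\qquad w\in\Delta_{k+1}\{0,1,\dots,q_k-1\},$$

where $v\neq0$ if $\omega'=-\omega$. It produces the *child*

$$\xi'=(u+v,\ y,\ y+w/\sigma_{k+1},\ \omega'), \tag{3}$$

whose position is $u'=u+v+\omega'w$. Labels reachable from $\xi_0$ are called *cells*.

The *type* of a label consists of $\omega$ and the residues modulo $m$ of $U/R_{k-1}$, $Y/\sigma_{k-1}$ and $y/\sigma_k$, with zero residues at level $0$. There are at most $2m^3$ types. In these integer coordinates, (3) has integer coefficients. Hence the type of $\xi'$ is determined by the type of $\xi$, by $\omega'$, and by the residues of $v/R_k$ and $w/\Delta_{k+1}$.

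**Lemma 3.1** *There is a continuous function $\nu:[0,1]\to[0,1]$ for which the following hold.*

*(a) Cells have $U,Y,y,u\in[0,1]$, and a child of a level-$k$ cell has $|u'-u|\le\Delta_k$. Every $t\in[0,1]$ is the limit of the positions along a chain of successive children of $\xi_0$.*

*(b) Every level-$k$ cell satisfies $\sigma_k|y-\nu(\theta)|\le|u-\theta|+\Delta_k$ for all $\theta\in[0,1]$. If $k\ge1$, it also satisfies $|u-U|=\sigma_k|y-Y|\le R_{k-1}$.*

*(c) Let $\xi\ne\hat\xi$ be level-$k$ cells of the same type and let $\delta=|u-\hat u|$. Then either $\delta\ge(m-1)R_{k-1}$ or $\sigma_k|y-\hat y|=\delta\ge m\Delta_k$.*

**Proof:** Associate with a cell the segment from $(u,y)$ to $(u+\omega\Delta_k,y+\sigma_k)$. Replace this segment by a zigzag of $q_k$ diagonals, each of width $R_k$ and height $\sigma_k$. Since $q_k$ is odd, the endpoints are unchanged. Cut each diagonal into $q_k$ equal parts. These parts are the segments of the children: $(\omega',v)$ selects the diagonal, whose lower end is $(U',Y')$, and $w$ selects the part.

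By induction, the level-$k$ segments form the graph of a continuous function $\nu_k:[0,1]\to[0,1]$ with slopes $\pm1/\sigma_k$. All descendants of a segment stay in its bounding rectangle. Thus $\nu_k$ converges uniformly to a function $\nu$ with $|\nu-\nu_k|\le\sigma_k$. Since $y=\nu_k(u)$, parts (a) and (b) follow.

For (c), both $u-U$ and $\hat u-\hat U$ lie in $\omega[0,R_{k-1}]$. If $U\ne\hat U$, then $|U-\hat U|\ge mR_{k-1}$, which gives the first alternative. If $U=\hat U$, then $Y=\nu_k(U)=\hat Y$. Hence $|y-\hat y|\ge m\sigma_k$, which gives the second. □

### 3.2 Smooth value functions

We first present the mechanism in its simplest form. In this subsection only, the finite action sets may grow with the period.

**Theorem 3.2** *Let $f:[0,1]^d\to\mathbb R$ be strongly convex with Lipschitz gradient. There is an MDP with a fixed finite state set and a finite action set in each period, with a criterion $C$ and vectors $M,H$ of $d$ criteria each, such that*

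$$\min\{C(x)\mid x\in\mathcal X,\ M(x)=t,\ H(x)\ge0\}=f(t)\qquad\text{for all }t\in[0,1]^d.$$

**Proof:** After scaling and adding a constant, assume that $f(0)=0$, that $\nabla f$ is $1$-Lipschitz, and that for some $0<\kappa\le1/2$,

$$E_\theta(u):=f(u)-f(\theta)-\nabla f(\theta)\cdot(u-\theta)\ge\kappa|u-\theta|^2 .$$

Take $\gamma=\kappa/8$, $q\ge2d/\kappa$ and $m\ge512d/\kappa^2$. Cells, children, types and $\nu(\cdot)$ are now understood coordinatewise. For parameters $\mu,\nu\in\mathbb R^d$ put

$$\Psi_k^\circ(\xi)=-(1-\varepsilon_k)\big(f(u)-\mu\cdot u\big)+\gamma\Delta_k\big(|y|^2-2\nu\cdot y\big).$$

The state in period $k+1$ is the type of a level-$k$ cell. An action *declares* a cell $\hat\xi$ of that type and chooses a child $\xi'$ of $\hat\xi$. The next state is the type of $\xi'$. Define the discounted costs by requiring that this action contribute $\Psi_k^\circ(\hat\xi)-\Psi_{k+1}^\circ(\xi')$ to $C-\mu\cdot M-2\nu\cdot H$, identically in $(\mu,\nu)$. For $k\ge1$ these costs are $O(\varepsilon_k)$. They therefore stay bounded after division by $\alpha^k$.

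A declaration is *true* if it is the child chosen in the preceding period. Along a chain converging to $t$ with true declarations, the contributions telescope to $f(t)-\mu\cdot t$. So $(C,M,H)=(f(t),t,0)$ is attained.

For the lower bound, fix $\theta\in[0,1]^d$ and set $\mu=\nabla f(\theta)$ and $\nu=\nu(\theta)$. We claim that every sequence of actions satisfies

$$C-\mu\cdot M-2\nu\cdot H\ge f(\theta)-\mu\cdot\theta. \tag{4}$$

Since $\nu\ge0$, taking $\theta=t$ then proves the theorem. Let

$$\Psi_k(\xi)=-(1-\varepsilon_k)E_\theta(u)+\gamma\Delta_k|y-\nu|^2,\qquad \Gamma_k=\Psi_k(\hat\xi)-\Psi_{k+1}(\xi').$$

The difference $\Psi_k-\Psi_k^\circ$ does not depend on the cell. It equals $\Psi_0(\xi_0)$ for $k=0$ and tends to $f(\theta)-\mu\cdot\theta$. Thus (4) is equivalent to $\sum_k\Gamma_k\ge\Psi_0(\xi_0)$. If all declarations are true, this follows by telescoping.

For $k\ge1$, write $\hat e=|\hat u-\theta|$ and $\hat z=\sigma_k|\hat y-\nu|$. Convexity gives $E_\theta(u')\ge E_\theta(\hat u)-\sqrt d\,\Delta_k\hat e$, and (3) gives $\sigma_{k+1}|y'-\nu|\le\hat z/q_k+\sqrt d\,R_k$. Hence

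$$\Gamma_k\ge\tfrac12\kappa\varepsilon_k\hat e^2+\tfrac12\gamma\hat z^2-\sqrt d\,\Delta_k\hat e-d\Delta_k^2. \tag{5}$$

Minimizing over $\hat e$ gives $\Gamma_k\ge-d\Delta_k^2/(\kappa\varepsilon_k)\ge-R_{k-1}^2/2$. Consequently $\sum_{j>k}\Gamma_j\ge-R_k^2\ge-\Delta_k^2$.

Suppose the first false declaration $\hat\xi\ne\xi$ occurs at level $k\geq1$, and put $e=|u-\theta|$. The earlier terms sum to $\Psi_0(\xi_0)-\Psi_k(\xi)$. Lemma 3.1(b) gives $-\Psi_k(\xi)\ge\kappa e^2/4-d\Delta_k^2$. Together with (5), this yields

$$\sum_j\Gamma_j-\Psi_0(\xi_0)\ge\frac{\kappa}{16}\big(e^2+\varepsilon_k\hat e^2+\hat z^2\big)+\frac\kappa8e^2-\sqrt d\,\Delta_k\hat e-(2d+1)\Delta_k^2. \tag{6}$$

Apply Lemma 3.1(c) in a coordinate attaining $\delta=\|u-\hat u\|_\infty\ge\Delta_k$. In the first alternative, $\varepsilon_k(e+\hat e)^2\ge(m-1)\Delta_k\delta$. In the second, $e+\hat z\ge\delta-\Delta_k\ge\delta/2$, so $(e+\hat z)^2\ge m\Delta_k\delta/4$. In either case the first term on the right of (6) is at least $\kappa m\Delta_k\delta/128$.

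Since $\hat e\le e+\sqrt d\,\delta$, the other terms sum to at least

$$-d\Delta_k\delta-(2d/\kappa+2d+1)\Delta_k^2\ge-4d\Delta_k\delta/\kappa.$$

The choice of $m$ makes the right side of (6) nonnegative. □

## 4 A Parabola with Finitely Many Actions

We now return to a fixed finite action set.

**Theorem 4.1** *For every $\alpha\in(0,1)$ there is a model, with a number of states independent of $\alpha$, and criteria $C,M,H$ such that*

$$\min\{C(x)\mid x\in\mathcal X,\ M(x)\ge t,\ H(x)\ge0\}=t^2\qquad\text{for all }t\in[0,1]. \tag{7}$$

*Each of these problems satisfies Slater's condition and has a deterministic Markov optimal policy with $(C,M,H)=(t^2,t,0)$.*

The proof spreads each declaration and each move over a block of periods. Random transitions compute the required squares and products in expectation. The controller observes those transitions, so we must also show that reacting to them does not help.

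### 4.1 Splitting a large choice into small ones

Let $Z\subset[l,r]$ be a nonempty finite arithmetic progression and let $\rho\ge0$. In a *draw with weight $\rho$*, the controller chooses $z\in Z$ and pays $-\rho(z-l)(r-z)$. A random outcome $\bar z\in\{l,r\}$ with mean $z$ is then generated. Thus the payment is $-\rho$ times the variance of $\bar z$.

**Lemma 4.2** *Let $B\ge2$ be a power of two and suppose $|Z|\le B^J+1$. A draw can be simulated in $J+2$ periods, using four states, at most $B+2$ actions, and discounted costs of magnitude at most $\rho(r-l)^2$, so that:*

*(a) for each $z\in Z$, a deterministic Markov policy reproduces the law of $\bar z$ and the expected payment;*

*(b) for any terminal costs assigned to $l$ and $r$, no policy has smaller expected total cost than the best choice of $z$.*

**Proof:** The case $|Z|=1$ is immediate. Otherwise, $Z$ is the union of two possibly equal progressions with $2^j+1$ points each, for some $j\geq 0$. In the first period the controller chooses one of them, say $Z_0$, and a parity.

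Form grids $Z_0\supset Z_1\supset\cdots$, each retaining every $b$-th point of its predecessor for a power of two $b\in[2,B]$. This can be done so that only the two endpoints remain after at most $J$ steps. Number each grid from zero. The state records the choice of $Z_0$ and the current parity.

Consider a step to a coarser grid with spacing $h$. The controller chooses $i\in\{0,\dots,b\}$ of the current parity. With $\lambda=i/b$, it pays $-\rho h^2\lambda(1-\lambda)$, and the new parity is odd with probability $\lambda$. On the last grid the parity identifies a point, and one more period performs the original draw from that point. Unused periods are idle.

Given terminal costs, let $\Phi(z)$ be the expected total cost of a draw from $z\in[l,r]$. This is a quadratic with leading coefficient $\rho$. For adjacent points $z_0$ (even) and $z_1$ (odd) of the coarser grid,

$$(1-\lambda)\Phi(z_0)+\lambda\Phi(z_1)-\rho h^2\lambda(1-\lambda)=\Phi\big((1-\lambda)z_0+\lambda z_1\big). \tag{8}$$

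The argument on the right is a point of the finer grid with the parity of $i$.

Because $\Phi$ is convex, its minima over the even and the odd points of a grid are attained at adjacent points. Backward induction using (8) now shows that the cost-to-go is at least the minimum of $\Phi$ over the grid points of the current parity. This proves (b).

For (a), fix nested intervals containing $z$, one between adjacent points of each grid. The parity identifies an endpoint of the current interval, initially $z$ itself. Choose $i$ to express that endpoint as a convex combination of the next two endpoints. The identified point is then a martingale, and (8) gives the expected payment. □

### 4.2 Construction of the model

Use the one-dimensional labels of Section 3.1 with

$$m=1000,\qquad q\ge\max\{1000,\alpha^{-88}\},\qquad \gamma=1/16.$$

Put $P_k=1-\sum_{j>k}\varepsilon_j\in[0.99,1]$. For a level-$k$ label and real parameters $\theta,\nu$, write

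$$z_1=U-\theta,\quad z_2=\sigma_k(Y-\nu),\quad z_3=\sigma_k(y-\nu),\quad e=u-\theta=z_1+\omega(z_3-z_2).$$

In this section we use the potential

$$\Psi_k(\xi)=-P_ke^2+\varepsilon_k(z_1^2+z_2^2)+\gamma z_3^2 .$$

The child (3) has $z_1'=e+v$, $z_2'=z_3/q_k$ and $z_3'=z_3/q_k+w$. Since $P_{k+1}=P_k+\varepsilon_{k+1}$, the difference $\Gamma_k=\Psi_k(\xi)-\Psi_{k+1}(\xi')$ equals

$$\begin{aligned}\Gamma_k={}&\sum_{i=1}^3\rho_iz_i^2+P_k(v^2+2ve)+(P_{k+1}-\gamma)w^2\\&+2P_{k+1}\omega'w(e+v)-2\gamma wz_3/q_k,\end{aligned} \tag{9}$$

where $\rho_1=\rho_2=\varepsilon_k$ and $\rho_3=\gamma-(\gamma+\varepsilon_{k+1})/q_k^2\in[1/32,1/16]$.

For fixed $\omega,\omega'$, this is a quadratic polynomial in $(w,v,U,Y,y)$. The coefficients of the five squares are nonnegative and independent of $(\theta,\nu)$. Its part of degree two in $(\theta,\nu)$ is

$$\chi_k=\varepsilon_k\theta^2+(\rho_2+\rho_3)\Delta_k\nu^2,$$

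which does not depend on any choice. Telescoping gives

$$\sum_{k\ge0}\chi_k=(1-P_0)\theta^2+\gamma\nu^2=\theta^2+\Psi_0(\xi_0). \tag{10}$$

The model consists of consecutive blocks $k=0,1,\dots$. Block $k$ starts with a level-$k$ type and proceeds as follows.

1. The controller chooses $\omega'$ and the residues modulo $m$ of $v/R_k$ and $w/\Delta_{k+1}$, among those that occur in a move. This *opening action* determines the next block's type.
2. It makes five draws, for $w,v,U,Y,y$ in that order. The choices of $w$ and $v$ must form a move consistent with the opening action. The choices of $U,Y,y\in[0,m]$ must form a label of the current type. Each range is a nonempty arithmetic progression, independent of the other draws. The outcomes are $\bar w\in\{0,R_k\}$, $\bar v\in\{0,\omega\Delta_k\}$ and $\bar U,\bar Y,\bar y\in\{0,m\}$. The weight of each draw is the coefficient of the corresponding square in (9), and its payment is charged to $C$.
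3. A final period contributes $\Gamma_k(\bar w,\bar v,\bar U,\bar Y,\bar y)-\chi_k$ to $C-2\theta M-2\nu H$. This expression is affine in $(\theta,\nu)$, so it defines three discounted costs.

Implement each draw by Lemma 4.2, with a power of two $B\ge q$ and $J=2^{k+1}$. This suffices because $q_k$ and $1/\Delta_k$ are at most $q^{2^{k+1}}$. The state stores a type, an opening action, at most five outcome bits, and the four states of the current simulation. The number of states is therefore bounded by an absolute constant, and one finite action set serves all periods.

Block $k$ has at most $22\cdot2^k$ periods, so it ends by period $44\cdot2^k$. For $k\ge1$, (9) shows that all its discounted costs are

$$O(\varepsilon_k)=O\big(q^{-2^{k-1}}\big)=O\big(\alpha^{44\cdot2^k}\big).$$

Hence the undiscounted costs are bounded, as required.

### 4.3 A lower bound for all policies

Fix $\theta\in[0,1]$ and set $\nu=\nu(\theta)$. For a given type and opening action, let $\Lambda_k$ be $\chi_k$ plus the least expected contribution of block $k$ to $C-2\theta M-2\nu H$. Applying Lemma 4.2 backward through the block shows that $\Lambda_k$ can be computed with the original draws.

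**Lemma 4.3** *(a) For every type and opening action at level $k\ge1$, we have $\Lambda_k\ge-R_{k-1}^2/2$.*

*(b) Suppose that block $k$ starts with the type of a cell $\xi$, and fix any opening action. Then either*

$$\Lambda_k\ge\Psi_k(\xi)+R_k^2, \tag{11}$$

*or $\xi$ has a child $\xi'$, of the type passed to the next block, such that*

$$\Lambda_k=\Psi_k(\xi)-\Psi_{k+1}(\xi'). \tag{12}$$

**Proof:** Each draw has the chosen conditional mean, and its payment cancels the variance in the corresponding square. So $\Lambda_k$ is the minimum of

$$\mathbb E\Big[(P_{k+1}-\gamma)w^2+P_kv^2+2P_{k+1}\omega'\bar wv+\sum_{i=1}^3\big(\rho_i\hat z_i^2+2\lambda_i\hat z_i\big)\Big]. \tag{13}$$

Here $v$ may depend on $\bar w$, and the values $\hat z_i$ of the declared label may depend on $(\bar w,\bar v)$. The coefficients are

$$\lambda_1=P_k\bar v+P_{k+1}\omega'\bar w,\qquad\lambda_2=-\omega\lambda_1,\qquad\lambda_3=\omega\lambda_1-\gamma\bar w/q_k .$$

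In particular, $|\lambda_i|\le2\Delta_k$. For $k\ge1$, completing the three squares gives

$$\Lambda_k\ge-(8/\varepsilon_k+130)\Delta_k^2=-(8\varepsilon_k+130\varepsilon_k^2)R_{k-1}^2 .$$

This proves (a).

For (b), fix an optimal $w$, and let $z_i$ and $e$ refer to the cell $\xi$.

*The gain from a false declaration.* At level $0$ the declaration is forced. For $k\ge1$, the permitted values of $\hat z_i$ include $z_i$ and have spacing $mh_i$, where $h_1=h_2=R_{k-1}$ and $h_3=\Delta_k$. Lemma 3.1(b) gives $|z_i|\le|e|+2h_i$. Also $|\lambda_i|/\rho_i\le64h_i$. Therefore

$$|z_i+\lambda_i/\rho_i|\le|e|+66h_i.$$

If $|e|\le400h_i$, the right side is less than half the spacing, so $\hat z_i=z_i$ is optimal. Otherwise, changing $z_i$ gains at most $\rho_i(|e|+66h_i)^2\le2\rho_ie^2$. Thus a false declaration gains at most $e^2/4$ in total, and it gains nothing if $|e|\le400\Delta_k$.

*The cost of a true declaration.* If $\xi$ is declared, then, since $\mathbb E\bar w=w$, expression (13) equals

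$$\Psi_k(\xi)+\mathbb E\big[-\Psi_{k+1}(\xi')+2P_{k+1}\omega'(\bar w-w)(e+v)\big], \tag{14}$$

where $\xi'$ is the child given by the chosen move. Write $\delta=|e+v|$. Since $\xi'$ is a cell, Lemma 3.1(b) gives

$$|u'-\theta|\ge\delta-R_k,\qquad |z_i'|\le\delta+3R_k .$$

If $\delta\ge300R_k$, the bracket in (14) is therefore at least

$$\big(0.99^3-(0.002+\gamma)1.01^2-0.01\big)\delta^2\ge\tfrac34\delta^2. \tag{15}$$

We now distinguish three cases.

*Case 1: $|e|>400\Delta_k$.* Every permitted $v$ has $\delta\ge0.99|e|\ge300R_k$. Allowing for a false declaration, (15) gives

$$\Lambda_k\ge\Psi_k(\xi)+\tfrac34(0.99e)^2-\tfrac14e^2,$$

which implies (11).

*Case 2: $|e|\le400\Delta_k$, and every permitted $v$ has $\delta\ge300R_k$.* The true declaration is optimal, and (15) again implies (11).

*Case 3: $|e|\le400\Delta_k$, and some permitted $v^*$ has $|e+v^*|<300R_k$.* Again the true declaration is optimal. Given $\bar w$, the controller chooses $v$ to minimize

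$$P_k(e+v)^2+2P_{k+1}\omega'\bar w(e+v).$$

The unconstrained minimizer has $|e+v|\le2R_k$, and the permitted values have spacing $1000R_k$. So $v^*$ is optimal for both outcomes of $\bar w$. With this constant choice, the second term in the bracket of (14) has mean zero. This gives (12). □

**Proof of Theorem 4.1:** Fix a chain of cells converging to $t$. Follow it with true declarations, using the policies of Lemma 4.2(a). The resulting policy is deterministic and Markov. For arbitrary real $\theta,\nu$, the expected contribution of block $k$ is $\Gamma_k-\chi_k$. Along the chain, $\Psi_k\to-(t-\theta)^2$. By (10), the total contribution is $t^2-2\theta t$. Hence $(C,M,H)=(t^2,t,0)$.

Now fix $\theta\in[0,1]$, let $\nu=\nu(\theta)$, and consider any sequence of opening actions. Starting at $\xi_0$, apply Lemma 4.3(b) repeatedly for as long as (12) holds. If this continues forever, telescoping gives $\sum_k\Lambda_k\ge\Psi_0(\xi_0)$, because $\limsup\Psi_k\le0$ along cells. Otherwise (11) holds at some level $k$, and Lemma 4.3(a) gives

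$$\sum_j\Lambda_j\ge\Psi_0(\xi_0)+R_k^2-\tfrac12\sum_{j\ge k}R_j^2\ge\Psi_0(\xi_0).$$

Under any policy, the expected contribution of block $k$, conditional on the history through its opening action, is at least $\Lambda_k-\chi_k$. Taking expectations and using (10), we obtain

$$C(x)-2\theta M(x)-2\nu(\theta)H(x)\ge-\theta^2\qquad(x\in\mathcal X,\ \theta\in[0,1]). \tag{16}$$

Taking $\theta=t$ proves (7).

Finally, add a first-period action with $(C,M,H)=(6,2,1)$ that leads to a costless absorbing state. It preserves (16) and is strictly feasible for every $t\in[0,1]$. □

The *support* of a feasible solution is its set of positive variables, including the slacks of the side constraints.

**Corollary 4.4** *In the model of Theorem 4.1, optimal solutions for distinct $t,t'\in[0,1]$ have distinct supports.*

**Proof:** An optimal $x$ for $t$ attains equality in (16) with $\theta=t$, and it satisfies $t(M(x)-t)=\nu(t)H(x)=0$. Suppose that $x'$ is optimal for $t'$ and has the same support. By (1), it also attains equality in (16) with $\theta=t$. Moreover, $t(M(x')-t')=\nu(t)H(x')=0$. Thus $(t')^2-2tt'=-t^2$, so $t'=t$. □

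## 5 Second-Order Cone Representable Sets

Criteria are bounded, whereas the auxiliary variables in (2) need not be. Conic duality removes this difficulty.

**Lemma 5.1** *A nonempty compact second-order cone representable set has a representation (2) in which the set of feasible pairs $(z,y)$ is bounded.*

**Proof:** Singletons are trivial. Otherwise, work in the affine hull of $Q$ and assume $0\in\operatorname{int}Q$.

If no feasible $y$ meets the interior of some factor of $\mathcal K$, convexity confines that component to one ray. The factor can then be replaced by linear constraints and projected out. We may therefore assume that some feasible pair $(z^0,y^0)$ has $y^0\in\operatorname{int}\mathcal K$.

Write $\Pi=\{(z,y)\mid Ez+Gy\le h\}$. A linear objective with finite optimal value, subject to affine inequalities satisfied at an interior point of the convex domain, has Lagrange multipliers [13, Theorem 28.2]. Since $\mathcal K$ is self-dual, the polar of $Q$ is therefore

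$$Q^\circ=\{E^T\lambda\mid\lambda\ge0,\ h\cdot\lambda\le1,\ G^T\lambda\in\mathcal K\}.$$

This is a representation (2) in the variables $(z',y')=(E^T\lambda,G^T\lambda)$. Its feasible pairs satisfy $z'\cdot z^0+y'\cdot y^0\le1$. They form a bounded set, because $Q^\circ$ is bounded and $y^0\in\operatorname{int}\mathcal K$. Applying the same argument to $Q^\circ$ gives a bounded representation of $Q^{\circ\circ}=Q$. □

**Proof of Theorem 2.2(a):** A compact interval is a performance set, obtained from one choice between two actions. Performance sets are closed under affine maps, by combining criteria, and under intersection with polyhedra, by adding constraints. They are also closed under products: start in either of two disjoint models with probability $1/2$, keep their criteria and constraints separate, and double all costs. Consequently they are closed under Minkowski sums.

Precede the model of Theorem 4.1 by a period in which the controller either enters it or stops at no cost. Rescale the costs to compensate for the delay. The probability $\tau$ of entering is a criterion. Impose the constraints

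$$H\ge0,\qquad0\le M\le\tau.$$

Conditioning on entry and using (7), we obtain $C\ge0$ and $\tau C\ge M^2$. Thus the performance set of $(\tau+C,\ \tau-C,\ 2M)$ is contained in $\mathcal L$. It contains the origin and, with $\tau=1/(1+t^2)$, all the points

$$\Big(1,\ \frac{1-t^2}{1+t^2},\ \frac{2t}{1+t^2}\Big),\qquad t\in[0,1].$$

These points form a quarter circle. Add the four images of this performance set under sign changes of the last two coordinates. The result is a convex performance set $\Sigma$ with

$$\mathcal L\cap\{y_0\le1\}\subset\Sigma\subset\mathcal L .$$

Given $Q$, take a bounded representation from Lemma 5.1. Replace each factor of $\mathcal K$ by a sufficiently large multiple of $\Sigma$, and restrict $z$ to a sufficiently large box. The feasible pairs do not change. The closure properties above now show that $Q$ is a performance set. □

## 6 Limits of Representability

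We first show that two constraints are necessary in Theorem 4.1.

**Proposition 6.1** *In a model with one constraint, $F(V)=\min\{C(x)\mid x\in\mathcal X,\ D(x)\le V\}$ is not strictly convex on any interval of positive length.*

**Proof:** Suppose otherwise. Choose $V_1<V_2$ inside such an interval, with subgradients $-\mu_1<-\mu_2<0$. For $\mu\in[\mu_2,\mu_1]$, the function $F(V)+\mu V$ has a unique minimizer $V(\mu)$, and every flow minimizing $C+\mu D$ has $D=V(\mu)$.

For each $\mu$, fix a policy that minimizes $C+\mu D$ from every period and state. Let $t_s(\mu)$ be its remaining discounted $D$-cost from state $s$ in period $N+1$. This function is nonincreasing in $\mu$, and its range has length $O(\alpha^N)$.

For a deterministic Markov policy $\pi$ on the first $N$ periods, let $I_\pi$ be the closed set of $\mu\in[\mu_2,\mu_1]$ for which $\pi$ extends to an optimal policy. If $\mu<\mu'$ both belong to $I_\pi$, then

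$$V(\mu)-V(\mu')\le\sum_s\big(t_s(\mu)-t_s(\mu')\big),$$

because the state probabilities in period $N+1$ lie in $[0,1]$.

The finitely many closed sets $I_\pi$ cover $[\mu_2,\mu_1]$. Any point below $\mu_1$ therefore belongs to one of them that also contains larger points. Start at $\mu_2$ and repeatedly jump to the maximum of such a set. This reaches $\mu_1$ in finitely many steps. Summing the inequalities gives $V_2-V_1=O(S\alpha^N)$, a contradiction as $N\to\infty$. □

For Theorem 2.2(b) we need reduced costs without assuming Slater's condition. Index all variables, including the $K$ slacks, by $j$.

**Lemma 6.2** *Suppose $\mathcal P\ne\emptyset$. There is a constant $c_0$ such that every criterion $G$, with one-period costs $g$, satisfies*

$$G(x)-\min_{\mathcal P}G=\sum_jr_jx_j\qquad(x\in\mathcal P)$$

*for some $r\ge0$ whose period-$n$ entries are at most $c_0\|g\|_\infty\alpha^n$.*

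**Proof:** Delete every variable that vanishes on all of $\mathcal P$. A countable convex combination of feasible points gives $x^0\in\mathcal P$ at which all remaining variables are positive. The remaining actions form a submodel on the period-state pairs reached by $x^0$, and (1) applies to this submodel.

Let $\mathcal Y$ consist of the flows of the submodel together with arbitrary nonnegative values of the remaining slacks. Let $T:\mathcal Y\to\mathbb R^K$ be $D$ plus the slack vector, so that $\mathcal P=T^{-1}(V)$.

We claim that $V$ lies in the relative interior of $T(\mathcal Y)$. Otherwise, some nonconstant function $\lambda\cdot T$ is minimized over $\mathcal Y$ at $x^0$. Since every variable is positive there, all its reduced costs and slack coefficients vanish. The function is then constant, a contradiction.

The convex function $V'\mapsto\inf\{G(x)\mid x\in\mathcal Y,\ T(x)=V'\}$ is bounded in magnitude by $\|g\|_\infty/(1-\alpha)$ on $T(\mathcal Y)$. It therefore has a subgradient $-\lambda$ at $V$ with $|\lambda|=O(\|g\|_\infty)$, where the constant is independent of $G$.

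The minimum of $G+\lambda\cdot(T-V)$ over $\mathcal Y$ is then $\min_{\mathcal P}G$. In particular, the coefficients of the remaining slacks are nonnegative. Apply (1) to $G+\lambda\cdot D$ in the submodel, and give the deleted variables coefficient zero. □

Let $\mathcal U\subset[0,1]\times[0,3]$ be a Borel set of points. Let $\mathcal V\subset[0,1]^2$ be a Borel set of lines, where $(a,b)$ denotes the line $y=au+b$. Define

$$I(\delta)=\int_{[0,1]^3}\mathbf 1_{\mathcal U}(u,au+b+\delta)\,\mathbf 1_{\mathcal V}(a,b)\,du\,da\,db .$$

**Lemma 6.3** *For every $\delta>0$, we have $|I(\delta)-I(0)|\le7\sqrt\delta$.*

**Proof:** Let $\phi(u,\zeta)$ and $\psi(a,\zeta)$ be the Fourier transforms of the two indicators in their second variables. Parseval's identity and Fubini's theorem give

$$I(\delta)=\int_{\mathbb R}e^{2\pi i\delta\zeta}\Big(\iint\phi(u,\zeta)\overline{\psi(a,\zeta)}e^{2\pi iau\zeta}\,du\,da\Big)d\zeta .$$

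By Plancherel's theorem in $u$, the inner integral has modulus at most $|\zeta|^{-1/2}\|\phi(\cdot,\zeta)\|_2\|\psi(\cdot,\zeta)\|_2$. Also $|e^{2\pi i\delta\zeta}-1|\le2\sqrt{\pi\delta|\zeta|}$. The Cauchy–Schwarz inequality now bounds $|I(\delta)-I(0)|$ by $2\sqrt{\pi\delta\,|\mathcal U|\,|\mathcal V|}\le7\sqrt\delta$. □

**Proof of Theorem 2.2(b):** Suppose that $L(\mathcal P)$ is the set in question. For $p=(u,y)\in[0,1]\times[0,3]$, let $X_p$ be the orthogonal projection onto the span of $(u,y,1)$. It belongs to $L(\mathcal P)$.

For a line $\ell=(a,b)\in[0,1]^2$, put $h_\ell=(-a,1,-b)$ and $G_\ell(x)=h_\ell^TL(x)h_\ell$. These criteria have uniformly bounded costs, and each has minimum zero on $\mathcal P$. Lemma 6.2 supplies $r^\ell\ge0$ such that, whenever $x\in\mathcal P$ and $L(x)=X_p$,

$$\frac{(y-au-b)^2}{1+u^2+y^2}=\sum_jr_j^\ell x_j . \tag{17}$$

The flow in each period sums to one. So the variables after period $N$ contribute at most $c_1\alpha^N$ to (17), where $c_1>0$ is independent of $p$, $\ell$ and $N$.

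For each variable $j$, define

$$\mathcal U_j=\{p\mid L(x)=X_p\text{ and }x_j>0\text{ for some }x\in\mathcal P\}.$$

Let $\mathcal V_j$ be the set of lines in $[0,1]^2$ that miss $\mathcal U_j$. Both $\mathcal U_j$ and the complement of $\mathcal V_j$ are countable unions of compact sets, so these sets are Borel. Their integral satisfies $I_j(0)=0$. By (17), $r_j^\ell>0$ implies $\ell\in\mathcal V_j$.

Take $N$ so large that $\delta=(12c_1\alpha^N)^{1/2}\le1$. For any $(u,a,b)\in[0,1]^3$, let $p=(u,au+b+\delta)$ and $\ell=(a,b)$. The left side of (17) is at least $\delta^2/11>c_1\alpha^N$. Hence a positive term comes from a slack or from one of the first $N$ periods. For that variable, $p\in\mathcal U_j$ and $\ell\in\mathcal V_j$.

Integrate over $(u,a,b)$ and sum over these $SAN+K$ variables. Lemma 6.3 gives

$$1\le\sum_jI_j(\delta)\le7(SAN+K)(12c_1\alpha^N)^{1/4}.$$

The right side tends to zero as $N\to\infty$, a contradiction. □
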